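\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=165mm,top=22mm,bottom=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\cell}{\operatorname{cell}}

\begin{document}
\title{Exact Distributed Memory Parallelization\\ of Local Particle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pahlke and Sbalzarini proved that a cell-list scheme reproduces a sequential particle method up to a permutation of the particles, provided, among other conditions, that interactions are one-sided and order-independent. We remove these two conditions and the permutation. We assume only that interactions are local, that particles move at most one cell per step, and that they do not write to the global variable. Particles may be created and deleted in every step. Our scheme reproduces every sequential state exactly, so it also covers symmetric force accumulation in floating-point arithmetic. It keeps the sequential order in labels whose length does not grow with simulated time. Consider $N$ processes in fixed dimension $d$, with at most $n$ particles each. On a fully connected network, the scheme uses $4d+1$ communication rounds per step and labels of $O(\log N+\log n\,\log^*N)$ bits. On a nearest-neighbor mesh with a sufficiently large constant number of rounds per step, it uses $O(\log N\,\log(nN))$ bits. We prove that both bounds are optimal among deterministic label-based schemes with a fixed communication schedule and black-box access to particle evolution. On the fully connected network, associative global operations can be added for $O(\log N)$ rounds in each step that uses them.
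\end{abstract}

\noindent\textbf{Keywords:} particle methods, distributed memory, correctness, reproducibility, order maintenance, lower bounds

\section{Introduction}

Large simulations run on machines with many separate memories, while the algorithms behind them are usually specified sequentially. A proof that the two agree allows the sequential specification to be used for analyzing and testing the parallel code. Such a proof is most useful when it covers a whole class of algorithms.

Particle methods form such a class. They include molecular dynamics, discrete element methods, and smoothed particle hydrodynamics. Bamme and Sbalzarini~\cite{BS} defined them formally and studied their parallelization on shared memory. Jeggle and Wittkowski~\cite{JW} gave another shared-memory model that guarantees freedom from data races. For distributed memory, Pahlke and Sbalzarini~\cite[Theorem~1]{PS} proved that a scheme based on cell lists~\cite{HE} returns the sequential result up to an unknown permutation. They require that an interaction changes only one of its two particles, that interactions commute, and that there are no global operations. They name push interactions, symmetric interactions, global operations, and network topology as subjects for further work.

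Commutativity is a serious restriction, because it already fails for floating-point addition. In double precision, $(1+2^{53})-2^{53}$ evaluates to $0$ and $(1-2^{53})+2^{53}$ evaluates to $1$. Without commutativity, the processes have to know the order of their particles in the sequential tuple. If particles are never created, the initial indices provide this order. Otherwise, new particles are inserted into the tuple all over the domain in every step.

There are two familiar ways of dealing with these insertions. One is to restore the order by a global operation, as Monte Carlo criticality codes do after each generation~\cite{BrS,RF}. This takes at least $\log N$ rounds each time on $N$ processes. The other is to label a particle by its path in the family tree, as is done with pedigrees in multithreaded programs~\cite{LSS}. This needs no communication, but the labels grow with simulated time; see also~\cite{CKM} on tree labels that never change. Reproducibility and consistent event ordering have also been addressed for particular particle codes~\cite{GKB,Zier}. Short labels can be maintained by relabeling, both in sequential lists~\cite{DS} and in distributed dynamic trees~\cite{Korman}. Those results bound the time or the number of messages per update. In our setting, all processes update at once, the labeled objects keep moving, and the number of rounds in every step is limited.

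We show that the exact order can be maintained with a constant number of rounds in every step and with labels whose length is independent of simulated time. We assume local interactions, movement by at most one cell per step, and no global operations. This includes every method covered by~\cite{PS}. The dimension $d$ is fixed, and $n$ bounds the number of particles per process.
\begin{itemize}
\item Theorem~\ref{thm:main} gives equality with the sequential state at every step, without a permutation. Interactions may change both particles and need not commute. On the fully connected network of~\cite{PS}, we use $4d+1$ rounds per step and labels of $O(\log N+\log n\log^*N)$ bits. If each particle has boundedly many children, $O(\log(nN))$ bits suffice. On a mesh with $c\ge c_0(d)$ rounds per step, the labels have $O(\log(nN)(1+\log N/\log c))$ bits.
\item Theorem~\ref{thm:global} adds associative global operations, which need not commute, on the fully connected network. They cost $O(\log N)$ rounds in each step that uses them.
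\item Theorem~\ref{thm:lower} shows that the two general bounds on the label length are optimal up to constant factors, including the factor $\log^*N$. It applies to deterministic label-based schemes with a fixed schedule in which the evolve function is a black box that only the owner of a particle calls.
\end{itemize}

The construction uses several known tools. These are path labels, the axis-by-axis halo exchange described by Plimpton~\cite{Plimpton}, table lookup by sorting~\cite{NS}, and rebuilding a data structure in the background~\cite{Overmars}. Our contributions are a hierarchy of compressions that shortens the labels and delivers the results to particles that have moved and split in the meantime, and the matching lower bounds.

\section{Background}

\subsection{Terminology and Notation}

Logarithms are to base $2$, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to obtain a value of at most $1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, unless stated otherwise.

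The \textbf{cells} form the grid $\prod_{l=1}^d\{0,\ldots,I_l-1\}$. The distance between cells is measured in the maximum norm. We write $N=\prod_l I_l\ge2$ and $L=\max_l I_l$, so that $\log L\le\log N\le d\log L$. There is one \textbf{process} per cell, with its own memory.

\begin{defi}
In a \textbf{round}, disjoint pairs of processes exchange one message in each direction. On the \textbf{fully connected network}, any two processes may be paired. On the \textbf{mesh}, paired cells must share a face.
\end{defi}

We use three results on sorting networks.
\begin{itemize}
\item[(S1)] Bitonic sort~\cite{Batcher} sorts $2^M$ elements as follows. For $m=1,\ldots,M$, it performs one layer of comparators for each of the address bits $m,m-1,\ldots,1$. A layer pairs the addresses that differ only in that bit.
\item[(S2)] There are sorting networks for $M$ elements with $O(\log M)$ layers~\cite{AKS}.
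\item[(S3)] A sorting network also sorts equally long sorted blocks if each comparator merges its two blocks and splits the result into a lower and an upper half~\cite{BaSt}, \cite[Exercise~5.3.4--38]{Knuth}.
\end{itemize}

\subsection{Mathematical Definition of Particle Methods}

We follow~\cite{BS,PS}, but count time from $0$. Let $P$ be the particle space, $P^*$ the set of finite tuples over $P$, and $G$ the space of the global variable. A particle method has a neighborhood function $u$, a stopping condition $f$, and functions
\[
i=(i_1,i_2):G\times P\times P\to P\times P,\qquad e:G\times P\to G\times P^*,\qquad \mathring e:G\to G .
\]
A \textbf{step} transforms a state $[g,\bp]\in G\times P^*$ in three parts.
\begin{enumerate}
\item For $j=1,\ldots,|\bp|$, compute the index tuple $u([g,\bp],j)$. For each $k$ in this tuple, in order, set $(p_j,p_k)\gets i(g,p_j,p_k)$. If $j=k$, the first component is kept. We denote the result of this \textbf{interaction loop} by $\iota([g,\bp])$.
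\item For $j=1,\ldots,|\bp|$, set $(g,\bq_j)\gets e(g,p_j)$. The new particle tuple is the concatenation of $\bq_1,\bq_2,\ldots$.
\item Set $g\gets\mathring e(g)$.
\end{enumerate}
Step $t$ leads from $[g^{t-1},\bp^{t-1}]$ to $[g^t,\bp^t]$. The \textbf{run} ends at the first time $T$ with $f(g^T)=\top$, and $S([g^0,\bp^0]):=[g^T,\bp^T]$.

The entries of $\bq_j$ are the \textbf{children} of $p_j$. A particle at time $t$ thus has one \textbf{ancestor} at each time $0,\ldots,t$, the last being the particle itself. We add a common ancestor of all particles at time $-1$. Entries at different places in a tuple count as different particles, even if their values agree. Concatenation gives the following property.
\begin{itemize}
\item[(M)] If $p$ precedes $q$, then at each later time all descendants of $p$ precede all descendants of $q$.
\end{itemize}

\section{Distributed Particle Methods without Order Independence}\label{sec:scheme}

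Fix a map $\cell$ from $P$ to the grid. The process $\cell(p)$ \textbf{owns} the particle $p$. For a cell $w$, let $\bp[w]$ be the subtuple of those particles of $\bp$ whose cells are within distance $1$ of $w$, in their original order. We make three assumptions about the run.
\begin{itemize}
\item[(A1)] \emph{Local interactions.} For every state $[g,\bp]$ of the run and every cell $w$, each particle that starts the step in $w$ has the same value in $\iota([g,\bp])$ as in $\iota([g,\bp[w]])$.
\item[(A2)] \emph{No global operations.} The first component of $e(g,p)$ is $g$.
\item[(A3)] \emph{Bounded movement.} The cell of a child is within distance $1$ of the cell in which its parent started the step.
\end{itemize}
Lemma~\ref{lem:local} gives conditions for (A1) that are easy to check. Let $n\ge2$ bound the number of particles in a cell during the run, and let $b\ge2$ bound the number of children of a particle. By (A3), we may take $b\le3^dn$. The scheme does not need to know $n$, $b$, or $T$.

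\paragraph{The parallel step.}
A \textbf{shift} gives every process one packet from each process within distance~$1$. It treats the axes in turn~\cite{Plimpton}. For each axis, one round pairs the coordinates $2j,2j+1$, and another pairs $2j+1,2j+2$. In both rounds, a process sends all packets it held when this axis was begun. A shift takes $2d$ rounds on either network.

Every particle carries a \textbf{label}, which is a tuple of nonnegative integers called \textbf{digits}. Labels are compared lexicographically. A digit $x$ is stored in a self-delimiting code of $O(\log(x+2))$ bits. Initially, each process holds $g^0$ and the particles it owns, and a label consists of the particle's index in $\bp^0$. While $f(g)=\bot$, process $w$ does the following.
\begin{enumerate}
\item Send the owned particles in a shift. Sort the owned and received particles by label into a tuple $\bq$.
\item Compute $\iota([g,\bq])$ and keep the entries of the owned particles.
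\item Apply $e$ to each of them. A child inherits the label of its parent and appends its \textbf{child index}, which is its place among its siblings.
\item Send the children in a second shift, and keep all children that lie in cell $w$.
\item Set $g\gets\mathring e(g)$, and advance the label compression described next.
\end{enumerate}

At time $t$, all labels have a common format, given by \textbf{cuts} $-1=z_0<z_1<\cdots<z_m=t$. There is one digit between any two consecutive cuts. A step adds a cut, and compression removes cuts. Both will preserve this invariant.
\begin{itemize}
\item[(I)] Let $z<z'$ be consecutive cuts. If two particles have the same ancestor at time $z$, then their digits between $z$ and $z'$ compare ($<$, $=$, or $>$) as their ancestors at time $z'$ do in $\bp^{z'}$.
\end{itemize}
Thus a digit only has to separate relatives. By (A3), particles with a recent common ancestor are close together. Recent digits can therefore be recomputed in small parts of the grid.

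\paragraph{Channels.}
A \textbf{box} is a product of intervals of cells. In a \textbf{box operation}, each process of a box submits $O(n)$ records with keys. Some records may be marked and carry a value. For each submitted record, the process receives its \textbf{rank}, which is the number of records in the box with a strictly smaller key. If exactly one marked record has the same key, the process also receives the value of that record.

The compression has as parameters powers of two $\tau_0,\tau_1,\ldots$ with $\tau_{k+1}\ge4\tau_k$, and an integer $k_0$ with $0\le k_0\le K$. Here $K\ge0$ is the smallest integer with $\tau_{K+1}\ge L$. Put
\[
\theta_k:=4\tau_k,\qquad R_k:=8\tau_{k+1}.
\]
For $0\le k\le K$, partition the grid into \textbf{$k$-blocks} of side $R_k$, truncated at the boundary. For a $k$-block $B$, let $B^+$ be the box of all cells within distance $R_k$ of $B$. A cell lies in at most $3^d$ of these boxes. There is only one $K$-block.

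\textbf{Channel $k$} accepts records at every time that is a multiple of $\tau_k$. During the next $\tau_k$ steps, it performs a box operation in each box $B^+$. It uses rounds in addition to the two shifts, so the simulation never waits for it. Independent operations on the same channel follow the same schedule and share messages. We call the parameters \textbf{admissible} if every channel can meet its deadline.

\paragraph{Pointers.}
The \textbf{name} of a particle at time $v$ consists of its cell and its place in that cell's local list at time $v$. A \textbf{pointer to time $v$} holds the name of a particle's ancestor at time $v$, with the cell written as an offset from the particle's current cell. Pointers are set at time $v$. Children inherit them and correct the offset. By (A3), a pointer that is $a\ge1$ steps old has $O(\log(na))$ bits.

\paragraph{Jobs.}
There is a \textbf{job} $(k,y)$ for each \textbf{level} $k\in\{k_0,\ldots,K\}$ and each positive multiple $y$ of $\theta_k$. Its left end is
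\[
\hat y:=\begin{cases}\text{the largest multiple of $\theta_{k+1}$ that is smaller than $y$}&\text{if }k<K,\\-1&\text{if }k=K.\end{cases}
\]
The job replaces all digits between $\hat y$ and $y$ by a single digit. It works at the times
\[
v_k:=y+\tau_k,\qquad v_j:=v_{j+1}+\tau_{j+1}\quad(j=k-1,\ldots,0).
\]
Each $v_j$ is a multiple of $\tau_j$. The job has four parts.
\begin{enumerate}
\item \emph{Ranking.} At time $v_k$, each particle submits a record to channel $k$. The key is the part of its label between $\hat y$ and $y$. The box is $B^+$, where $B$ is the $k$-block that contained its ancestor at time $\hat y$. For $k<K$, this block is found from a pointer to time $\hat y$. The rank of the record is the particle's \textbf{new digit}. At time $v_k+\tau_k$, each process has a table with the new digits of the particles that it owned at time $v_k$.
\item \emph{Forwarding.} For $j=k-1,\ldots,0$, the table for time $v_{j+1}$ becomes available at time $v_j$. Each entry is then submitted to channel $j$ as a marked record, in every box that contains the process. Its key is the particle's name, relative to the box, and its value is the new digit. Each particle present at time $v_j$ submits an unmarked record to the box $B^+$ of its own $j$-block. The key is the name of its ancestor at time $v_{j+1}$, taken from a pointer. The value returned is its new digit. At time $v_j+\tau_j$, each process has the table for time $v_j$.
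\item \emph{Flooding.} From time $v_0+\tau_0$ to time $v_0+2\tau_0$, each process attaches all tables for time $v_0$ that it knows to both shifts of each step. Then each particle looks up the new digit of its ancestor at time $v_0$, using a pointer. It stores this digit in a spare field, which its children inherit.
\item \emph{Commit.} At time $y+3\tau_k$, all particles replace their digits between $\hat y$ and $y$ by the new digit. The cuts strictly between $\hat y$ and $y$ disappear.
\end{enumerate}
Records, tables, and pointers are discarded after their last use. At any given time, deliveries take place first, then commits, then submissions.

\subsection{Lemmata}

The correctness proof rests on five lemmata, which are proved in Appendix~\ref{app}. The first relates (A1) to the assumptions of~\cite{PS}. There, particles have positions $\underline x$, and the neighborhood function has the \textbf{cutoff form}
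\begin{equation}\label{eq:cutoff}
u([g,\bp],j)=\bigl(k\in(1,\ldots,|\bp|):\ |\underline x_k-\underline x_j|\le r_c\ \land\ \Omega(g,p_k,p_j)\bigr)
\end{equation}
for a predicate $\Omega$. We call the cells \textbf{$r$-wide} if any two particles at distance at most $r$ have cells at distance at most $1$. Cubic cells of side $r$ are an example.

\begin{lemma}\label{lem:local}
Let $u$ have the cutoff form. Each of the following conditions implies (A1).
\begin{itemize}
\item[(a)] The cells are $r_c$-wide, no interaction changes a value of $u$ in any state, and for all $g\in G$, all $p,q,r\in P$, and $q'\in\{i_1(g,q,r),\,i_2(g,r,q)\}$,
\begin{equation}\label{eq:indep}
i_1(g,p,q')=i_1(g,p,q),\qquad i_2(g,q',p)=i_2(g,q,p).
\end{equation}
\item[(b)] For some integer $D\ge1$, the cells are $2Dr_c$-wide, interactions do not change positions, and no state of the run has indices $j_0<\cdots<j_D$ whose consecutive particles are all within distance $2r_c$ of each other.
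\end{itemize}
\end{lemma}

For a pull interaction, $i_2(g,p,q)=q$. Then \eqref{eq:indep} reduces to the independence of previous interactions assumed in~\cite{PS}. The other conditions in (a) and (A2) are assumed there too. So is (A3), with their bound on movement read as a bound between parent and child. Hence every method covered by their theorem satisfies (A1)--(A3).

Condition (a) also holds if $i$ computes a force from properties that interactions leave unchanged, adds it to one particle, and subtracts it from the other, while $\Omega$ reads only unchanged properties. The arithmetic may be rounded in any deterministic way. Condition (b) even allows an interaction to read the results of earlier ones, as long as the chains of dependence are short.

\begin{lemma}\label{lem:box}
A box operation in a box with side lengths at most $s\ge2$ takes $O(\log^2s)$ rounds on the fully connected network and $O(s)$ shifts on the mesh. The schedule depends only on the box. Each process holds $O(n)$ records at a time, each extended by $O(\log(ns))$ bits.
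\end{lemma}

\begin{lemma}\label{lem:param}
The following parameters are admissible.
\begin{itemize}
\item[(a)] On the fully connected network with $4d+1$ rounds per step: a sufficiently large constant $\tau_0$, and $\tau_{k+1}=2^{\lfloor\tau_k^{1/5}\rfloor}$. These satisfy $\tau_{k+1}\ge\tau_k^5$ and $\tau_{k+2}\ge2^{\tau_k}$.
\item[(b)] On the mesh with $c\ge c_0(d)$ rounds per step: $\tau_k=q^k$, for a suitable power of two $q\ge4$ with $q=\Theta(c)$.
\end{itemize}
\end{lemma}

Call a parallel step \textbf{correct} if it produces exactly the children of the sequential step, each on its owner and each inheriting from its true parent. In the next two lemmata, the parameters are admissible and $\tau_0=O(1)$.

\begin{lemma}\label{lem:order}
Suppose that steps $1,\ldots,t$ are correct. Then all job operations up to time $t$ are well defined, and (I) holds at time $t$. The labels at time $t$ are distinct and ordered as $\bp^t$.
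\end{lemma}

\begin{lemma}\label{lem:size}
Put $\beta_k:=\log(n\tau_{k+1})$ for $k<K$, $\beta_K:=\log(nN)$, and
\begin{equation}\label{eq:Lambda}
\Lambda:=\tau_{k_0}\log b+\sum_{k=k_0}^K\beta_k .
\end{equation}
As long as the steps are correct, each label has $O(\Lambda)$ bits. The labels, pointers, tables, and records on any one process occupy $O(n\Lambda)$ bits.
\end{lemma}

\subsection{Proof of correctness and equivalence with the sequential algorithm}

\begin{theorem}\label{thm:main}
Let a run of a particle method satisfy (A1)--(A3). Then the scheme above, with the parameters of Lemma~\ref{lem:param}, has the following properties.
\begin{itemize}
\item[(a)] At every time $t$, each process holds $g^t$ and exactly the particles of $\bp^t$ that lie in its cell. Listing all particles by increasing label gives $\bp^t$. In particular, the scheme stops at time $T$ with the state $S([g^0,\bp^0])$, without any permutation.
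\item[(b)] On the fully connected network, every step takes at most $4d+1$ rounds. For $k_0=0$, the labels have at most
\[
\ell=O(\log N+\log n\,\log^*N)
\]
bits. Another choice of $k_0$ gives $\ell=O(\log n+\log b\,\log N)$.
\item[(c)] On the mesh, for every $c\ge c_0(d)$, every step takes at most $c$ rounds. For $k_0=0$, the labels have at most
\[
\ell=O\!\left(\log(nN)\Bigl(1+\frac{\log N}{\log c}\Bigr)\right)
\]
bits.
\end{itemize}
In each case, a process stores $g$, $O(n)$ particles, and $O(n\ell)$ further bits, not counting the step counter and the fixed schedule. The same bound holds for each message.
\end{theorem}

\begin{proof}
We prove (a) by induction on $t$, together with the correctness of steps $1,\ldots,t$. For $t=0$, it holds by initialization.

Assume it at time $t$. All processes evaluate $f$ on $g^t$, so they stop exactly when the sequential method does. Otherwise, the first shift gives process $w$ the particles of $\bp^t[w]$. Their labels are in the sequential order, so sorting yields $\bq=\bp^t[w]$. By (A1), the entries that $w$ keeps have the same values as in $\iota([g^t,\bp^t])$.

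By (A2), every sequential call of $e$ in this step receives $g^t$. Process $w$ therefore computes the true children of its particles. By (A3), the second shift brings each child to its owner, which is the only process that keeps it. Hence step $t+1$ is correct. Every process obtains $\mathring e(g^t)=g^{t+1}$, and Lemma~\ref{lem:order} gives the order of the labels at time $t+1$. This proves (a).

The numbers of rounds come from Lemma~\ref{lem:param}. By Lemma~\ref{lem:size}, it remains to estimate $\Lambda$. The definition of $K$ gives $\tau_K<L$ unless $K=0$, so every $\beta_k$ is at most $\log(nN)$. For $k_0=0$, the first term of \eqref{eq:Lambda} is $O(\log n)$.

On the fully connected network, $\tau_{k+2}\ge2^{\tau_k}$ gives $K=O(\log^*N)$. Since $\tau_{k+1}\ge\tau_k^5$, we have $\sum_{k=1}^K\log\tau_k\le2\log L$. For $k_0=0$, it follows that
\[
\Lambda\le O(\log n)+\log(nN)+K\log n+2\log L=O(\log N+\log n\,\log^*N).
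\]
Alternatively, let $k_0$ be the largest $k\le K$ with $\tau_k\le\log L$, or $0$ if there is none. If $k_0<K$, then $\tau_{k_0+1}>\log L$, and hence $\tau_{k_0+3}>L$. So $K\le k_0+2$ in every case, and
\[
\Lambda\le\max(\tau_0,\log L)\log b+3\log(nN)=O(\log n+\log b\,\log N).
\]

On the mesh, $K\le\log L/\log q=O(\log N/\log c)$, and $\Lambda=O((K+1)\log(nN))$.
\end{proof}

If the indices in $\bp^T$ are wanted explicitly, one final box operation on the whole grid computes them as the ranks of the labels.

\subsection{Global operations}

Since the order is available at every step, we can also relax (A2).
\begin{itemize}
\item[(A2$'$)] There are a monoid $\mathcal M$ acting on $G$ from the right and a map $\mu:P\to\mathcal M$ such that the first component of $e(g,p)$ is $g\cdot\mu(p)$. A given test on the value of $g$ at the start of a step declares the step \textbf{global} or not. If it is not global, then $g\cdot\mu(p)=g$ for all $p$.
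\end{itemize}
The monoid need not be commutative, and the children may depend on the running value of $g$. Examples are exact sums, minima for adaptive time steps, and counters that give consecutive numbers to new particles.

\begin{theorem}\label{thm:global}
On the fully connected network, Theorem~\ref{thm:main}(a) and (b) remain true under (A1), (A2$'$), and (A3), with $O(\log N)$ further rounds in each global step. During these rounds, a process also holds $O(n)$ elements of $\mathcal M$.
\end{theorem}

\begin{proof}
Only the calls of $e$ in a global step change. Let $(\bar p_1,\bar p_2,\ldots)=\iota([g,\bp])$. By induction on $j$, the sequential method evaluates $e(g\cdot m_j,\bar p_j)$, where $m_j=\mu(\bar p_1)\cdots\mu(\bar p_{j-1})$.

For each owned particle, a process forms a record with the label as key and $\mu(\bar p_j)$ as value. We apply the procedure in the proof of Lemma~\ref{lem:box} to the whole grid, with two changes. We sort with (S2) instead of (S1), and we take the prefix products in $\mathcal M$, with the identity as the value of dummy records. This takes $O(\log N)$ rounds. It returns $m_j$ to the owner of the $j$-th particle, and the total product $m$ to all processes.

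The owners now make the same calls of $e$ as the sequential method, and all processes set $g\gets\mathring e(g\cdot m)$. The step is therefore correct. The channels are timed by steps, so the additional rounds do not affect them.
\end{proof}

With a fixed schedule, a process hears from at most $2^r$ processes in $r$ rounds. Even counting the particles in the first step therefore requires $\log N$ rounds.

\section{Bounds on Time Complexity and Label Length}\label{sec:bounds}

For a neighborhood function of cutoff form, a process makes $O(n^2)$ calls of $i$ and $\Omega$ and $O(n)$ calls of $e$ per step. These are the same orders as in~\cite{PS}. In each round, the bookkeeping sorts or merges $O(n)$ records per active job, which takes $O(n\ell\log n)$ bit operations in total. At fixed $n$ and a fixed number of rounds, the cost of a step thus grows with $N$ only through $\ell$.

The checkerboard scheme of~\cite{PS} passes twice through $3^d$ patterns, and in each pattern an active process contacts up to $3^d-1$ neighbors. For $d=3$, this makes $1404$ rounds per step, compared with our $13$. This saving is due to the known shift. Maintaining the order costs one of the $13$ rounds.

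We now show that the labels cannot be shortened. Some restriction on the schemes is necessary, since a process with unlimited memory and full knowledge of $e$ could eventually simulate the whole system by itself.

\begin{defi}
A \textbf{label scheme with rate $c$} is a deterministic parallelization with the following properties.
\begin{enumerate}
\item The pairs that communicate in each round of each step are fixed in advance. They may depend on the grid and on $n$. For every $t$, the first $t$ steps have at most $ct$ rounds in total.
\item Initially, a process knows $g^0$ and its own particles with their indices. The function $e$ is a black box. It is called only by the owner of a particle, with the arguments that the sequential method uses for this particle in the current step.
\item At every time $t$, each process assigns a bit string as a label to each particle it owns. A fixed rule decides from $t$ and the labels of any two particles which of them comes first in $\bp^t$.
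\end{enumerate}
Memory, message lengths, and local computation are unrestricted.
\end{defi}

The schemes of Theorem~\ref{thm:main} are label schemes. The definition also permits occasional expensive steps, such as a periodic global renumbering.

\begin{theorem}\label{thm:lower}
Let $c,n\ge2$. For every label scheme with rate $c$, there is a run that satisfies (A1)--(A3), has at most $n$ particles per cell, and contains a label of length
\begin{itemize}
\item[(a)] $\Omega(\log N+\log n\,\log^*N)$ on the fully connected network, where the constant depends on $c$ and $d$;
\item[(b)] $\Omega\bigl(\log(nN)(1+\log N/\log c)\bigr)$ on the mesh.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that all labels have at most $\ell$ bits, so there are fewer than $2^{\ell+1}$ of them. A state with $n$ particles in every cell needs $nN$ distinct labels. Hence
\begin{equation}\label{eq:trivial}
\ell+1\ge\log(nN).
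\end{equation}
For the remaining terms, we construct many runs in which one particle must receive pairwise different labels.

\emph{The final time.} Put $\gamma:=c+1$, and let $\rho(t)$ be the number of rounds in the first $t$ steps. Since $\rho(t)-\gamma t\to-\infty$, there are arbitrarily large times $t^*$ at which this function is at most all its earlier values. At such a time, the last $U$ steps contain at most $\gamma U$ rounds, for every $U\le t^*$. Our runs end at such a time $t^*$, chosen at least as large as the total duration of the phases below.

\emph{The runs.} We use only a line of cells $0,\ldots,L-1$ along a longest axis. The global variable is the step counter, and interactions do nothing. A particle stores its cell, its type, its phase, and a serial number. The initial state is a single \emph{seed} in cell $0$. It rests there until the phases $m,m-1,\ldots,1$ begin. These follow one another, and phase $1$ ends at time $t^*$.

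Put $h:=\lfloor n/2\rfloor$. Phase $k$ has positive integer parameters $a_k$ and $D_k\le W_k$, and a \emph{choice} $j_k\in\{1,\ldots,ha_k\}$. It has three parts.
\begin{enumerate}
\item For $a_k$ steps, the seed in cell $z=0,\ldots,a_k-1$ is replaced by $2h$ particles in cell $z$, which are alternately \emph{candidates} and \emph{witnesses}. Except in the last step, they are followed in the tuple by a new seed in cell $z+1$. This produces candidates $\xi_j$ and witnesses $\eta_j$ in the order
\[
\xi_1,\ \eta_1,\ \xi_2,\ \eta_2,\ \ldots,\ \xi_{ha_k},\ \eta_{ha_k}.
\]
\item In the next $W_k$ steps, each of these witnesses moves $D_k$ cells to the right, one cell per step. It then stays there forever.
\item In the first of the last $a_k$ steps, all candidates except $\xi_{j_k}$ are deleted. During these $a_k$ steps, the survivor moves to cell $0$ and becomes the seed.
\end{enumerate}
The runs for different choices differ only in the function $e$. The choice $j_k$ first takes effect when
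\[
U_k:=a_k+\sum_{j<k}(2a_j+W_j)
\]
steps remain. Let $Y_k$ be the set of cells $0,\ldots,U_k-1$. We will choose the parameters so that $D_m+a_m\le L$ and the following holds for every $k$.
\begin{itemize}
\item[($*$)] $D_k\ge U_k$, and no chain of messages in the last $U_k$ steps leads from $Y_k$ to a final cell of a witness of phase $k$.
\end{itemize}
Phase $j$ uses only cells below $D_j+a_j$. For $j<k$, this number is at most $U_k\le D_k$. So all phases fit on the line, and later phases never meet earlier witnesses. A cell holds at most $2h\le n$ particles, and (A1)--(A3) hold.

\emph{Distinct labels.} Take two different vectors of choices $(j_m,\ldots,j_1)$ and $(j'_m,\ldots,j'_1)$. Let $k$ be the largest index at which they differ, say with $j_k<j_k'$. Before the last $U_k$ steps, all calls of $e$ return the same results in both runs. In the last $U_k$ steps, the calls and their results differ only in $Y_k$. By ($*$), the final owner of the witness $\eta_{j_k}$ of phase $k$ has the same history in both runs. This witness therefore has the same label at time $t^*$ in both.

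By (M), the final seed precedes this witness in the first run and follows it in the second. So the final seed has different labels in the two runs. Counting the vectors of choices gives
\begin{equation}\label{eq:count}
\ell+1\ge\sum_{k=1}^m\log(ha_k).
\end{equation}

\emph{The fully connected network.} Take $a_k=1$ and $W_k=U_k2^{\gamma U_k}$. Then $U_1=1$ and $U_{k+1}=U_k+2+W_k$. Let $m\ge0$ be maximal with $U_{m+1}\le L$, and fix $t^*$. The set of processes reached from $Y_k$ at most doubles in each round. After the last $U_k$ steps, it has at most $W_k$ elements, including $Y_k$ itself. Hence one of the cells $0,\ldots,W_k$ is not reached. Choosing this cell as $D_k$ gives ($*$) and $D_m+1\le L$.

Once $U_k$ exceeds a constant depending on $c$, we have $U_{k+1}\le2^{2^{U_k}}$. Thus $m\ge\frac12\log^*N-C$ for a constant $C=C(c,d)$. For $n\ge4$, we have $\log h\ge\frac13\log n$, so \eqref{eq:count} gives $3(\ell+1)\ge m\log n$. Together with \eqref{eq:trivial}, this yields
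\[
(3+C)(\ell+1)\ge\tfrac12\log n\,\log^*N .
\]
This inequality and \eqref{eq:trivial} prove (a) for $n\ge4$. For $n<4$, \eqref{eq:trivial} alone suffices.

\emph{The mesh.} Put $Q:=2\gamma+5$ and $m:=\lfloor\log L/\log Q\rfloor$. If $m\le1$, then (b) follows from \eqref{eq:trivial}. Otherwise, take
\[
a_k=Q^{k-1},\qquad D_k=W_k=2(\gamma+1)a_k .
\]
Phase $k$ lasts $(Q-1)a_k$ steps, so $U_k=2a_k-1$. A message advances at most one cell along the axis per round. Chains from $Y_k$ in the last $U_k$ steps therefore end at coordinates below $(\gamma+1)U_k<D_k$. This gives ($*$). Also, $D_m+a_m\le Q^m\le L$.

Since $m\ge2$, we have $(m-1)\log Q\ge\frac13(m+1)\log Q\ge\frac13\log L$. Hence \eqref{eq:count} gives
\[
\ell+1\ge m\log h+\frac{m(m-1)}2\log Q\ge\frac m6\log(hL).
\]
Finally, $\log(hL)=\Omega(\log(nN))$ and $m=\Omega(1+\log N/\log c)$. This proves (b).
\end{proof}

A weaker bound holds for every deterministic scheme that can return the sequential tuple, whether or not it uses labels. Put $n$ identical particles into each cell, and let the method change nothing. There are
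\[
\frac{(nN)!}{(n!)^N}\ge(N!)^n\ge N^{nN/2}
\]
initial tuples with these same cell contents, and the scheme must keep them apart. For one of them, some process stores at least $\frac n2\log N-1$ bits. The storage overhead in Theorem~\ref{thm:main}(b) is therefore optimal among all such schemes, up to a constant factor, whenever $\log n\,\log^*N=O(\log N)$. This includes the case of bounded $n$ considered in the scalability analysis of~\cite{PS}.

\section{Conclusions and Discussion}

The equivalence theorem of Pahlke and Sbalzarini holds in a stronger form. Under (A1)--(A3), a distributed scheme with a constant number of rounds per step reproduces the sequential state exactly, without pull interactions or order independence. The theorem makes no assumption about arithmetic. If $P$ consists of floating-point records and all processes evaluate the method's functions identically, the results agree bit for bit. For label schemes, we determined the necessary label length up to constant factors on both networks.

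Several restrictions remain. Long chains of dependent interactions can violate (A1), and long jumps violate (A3). Global operations must be associative, so a rounded global sum is not covered with short messages. The results are asymptotic. We did not optimize the constants, and the value of $\tau_0$ in Lemma~\ref{lem:param}(a) is very large. We have not implemented the scheme.

Theorem~\ref{thm:lower} concerns labels from which the order of any two particles can be read. It leaves open whether a different representation of the order can achieve $O(n\log N)$ bits per process on the mesh with a constant number of rounds per step.

\appendix
\section{Proofs of Lemmata}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix a state $[g,\bp]$, a cell $w$, and a particle $p_m$ in $w$.

(a) Interactions do not change $u$. The loop therefore executes, in lexicographic order, exactly those pairs $(j,k)$ that satisfy the condition in \eqref{eq:cutoff} at the start of the step. The current value of a particle always arises from its initial value by a sequence of interactions. By repeated use of \eqref{eq:indep}, we may compute each update of $p_m$ with the initial value of its partner.

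The final value of $p_m$ is thus determined by the ordered list of pairs that contain $m$, and by the initial values of the particles in them. These particles are within distance $r_c$ of $p_m$, so they belong to $\bp[w]$. The condition in \eqref{eq:cutoff} does not involve indices, and passing to a subtuple preserves lexicographic order. So the same description gives the same value for the loop on $\bp[w]$.

(b) Call the $j$-th iteration of the outer loop \emph{turn $j$}. Positions are fixed, so this turn depends on and changes only particles within distance $r_c$ of $\underline x_j$. Let $J$ be the smallest set of indices with two properties. It contains every $j$ with $|\underline x_j-\underline x_m|\le r_c$. With each $j$, it contains every $j'<j$ with $|\underline x_{j'}-\underline x_j|\le2r_c$.

By assumption, the chains that generate $J$ have at most $D$ members. So the turns in $J$ involve only particles within distance $r_c+2(D-1)r_c+r_c=2Dr_c$ of $p_m$. All of these belong to $\bp[w]$. If an earlier turn can change a particle involved in a turn of $J$, then it also belongs to $J$. By induction on $j$, the turns in $J$ read and write the same values in the loops on $\bp$ and on $\bp[w]$. Every turn that can change $p_m$ is in $J$.
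\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
This is the standard method of lookup by sorting~\cite{NS}, with the mesh layout of bitonic sort from~\cite{TK}. We give the details for boxes of arbitrary shape.

First, we reduce all sides to powers of two. Consider an axis of length $I$ with $2^a\le I<2^{a+1}$. Each process with relative coordinate $x\ge2^a$ hands its records to the process with coordinate $x-2^a$. This takes one round on the fully connected network and $2^a$ shifts on the mesh. After all axes are treated, $2^M$ processes hold $O(n)$ records each, where $M=O(\log s)$.

Form the address of a process from the bits of its coordinates, in order of nondecreasing weight $\omega_1\le\cdots\le\omega_M\le s$. These weights are powers of two, and each occurs at most $d$ times. An \emph{exchange on bit $m$} pairs the addresses that differ only in that bit. It takes one round on the fully connected network. On the mesh, it takes $\omega_m$ shifts, during which a process holds at most one passing packet per direction. By (S1) and (S3), sorting equally long blocks takes $O(\log^2s)$ exchanges, of total weight
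\[
\sum_{m=1}^M\sum_{m'\le m}\omega_{m'}\le\sum_{m=1}^M2d\,\omega_m\le4d^2s .
\]
Prefix products and the total product of an associative operation take one exchange on each of the bits $1,\ldots,M$. After the exchange on bit $m$, a process knows the product over its group of $2^m$ consecutive addresses, and the product over its predecessors in that group.

Use such a product to find the largest number of records on a process. Pad all lists to this length with dummy records of key $+\infty$. Tag every record with its current address and place. Sort by key, with marked records first among equal keys and the tags breaking all remaining ties.

Now take prefix products for the operation that returns the record with the larger key, and the left one in case of a tie. This operation is associative. It gives every record the position and value of the first record with the same key, and hence the required output. Sort by tag to return the records, and undo the initial handover.
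\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
The boxes $B^+$ of channel $k$ have sides of length at most $3R_k$. Two of them are disjoint if their block coordinates are different but congruent modulo $3$. We treat the $3^d$ congruence classes one after another. By Lemma~\ref{lem:box}, there is a constant $\kappa=\kappa(d)$ such that channel $k$ needs at most $\kappa\log^2R_k$ rounds on the fully connected network, or $\kappa R_k$ shifts on the mesh, in each period of $\tau_k$ steps.

(a) Choose a power of two $\tau_0\ge4$ such that, for all $\tau\ge\tau_0$,
\[
2^{\lfloor\tau^{1/5}\rfloor}\ge\tau^5\qquad\text{and}\qquad\kappa(\tau^{1/5}+3)^2\le\sqrt\tau .
\]
Then $\tau_{k+1}\ge\tau_k^5$, and hence $\tau_{k+2}\ge2^{\tau_k}$. Each step has one round besides the two shifts. Give it to channel $k$ in the steps $t\equiv2^k\pmod{2^{k+1}}$. These sets of steps are disjoint. Since $\tau_k\ge4^{k+1}$, the number of rounds that channel $k$ receives per period is
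\[
\tau_k/2^{k+1}\ge\sqrt{\tau_k}\ge\kappa(\tau_k^{1/5}+3)^2\ge\kappa\log^2R_k .
\]

(b) Each step has room for $\sigma:=\lfloor c/(2d)\rfloor-2$ further shifts. All channels use them simultaneously, by concatenating their packets. Let $q$ be the largest power of two with $8\kappa q\le\sigma$. For sufficiently large $c_0(d)$, we have $q\ge4$ and $q=\Theta(c)$. Channel $k$ receives $\sigma\tau_k\ge8\kappa\tau_{k+1}=\kappa R_k$ shifts per period.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Consider a job $(k,y)$.

\emph{The new digits arrive in time.} For $k<K$, we have $v_k-\hat y\le\theta_{k+1}+\tau_k\le R_k$. By (A3), each particle thus lies in the box to which it submits its ranking record. For $k=K$, the box is the whole grid.

In forwarding on channel $j$, the ancestor at time $v_{j+1}$ was within distance $\tau_{j+1}\le R_j$ of the particle. Its table entry is therefore submitted to the same box, and it is the only marked record with that key.

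Flooding lasts for $2\tau_0$ shifts, so the tables reach distance $2\tau_0$. At time $v_0+2\tau_0$, every particle is within this distance of its ancestor at time $v_0$. This time is $y+3\tau_0$ for $k=0$. For $k\ge1$, it is
\[
y+2\tau_k+\sum_{j=1}^{k-1}\tau_j+2\tau_0\le y+2\tau_k+\frac{\tau_k}3+\frac{\tau_k}2<y+3\tau_k .
\]
So at the commit, every particle has the rank computed for its ancestor at time $v_k$.

\emph{The cuts $\hat y$ and $y$ survive until the commit.} A job $(k',y')$ removes only cuts $z$ with $0\le z<y'$. If $k'<K$, it removes no multiple of $\theta_{k'+1}$. A job that removes $y$ therefore has $k'\ge k$ and $y'>y$. A job that removes $\hat y$ has $k'\ge k+1$ and $y'>\hat y$. In this case, $y'$ is a multiple of $\theta_{k+1}$, so $y'\ge\hat y+\theta_{k+1}\ge y$. In both cases, $y'+3\tau_{k'}>y+3\tau_k$. Hence the ranking key and the commit are well defined. Simultaneous commits can be carried out in any order.

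\emph{A consequence of (I).} Let $z<z'$ be any two cuts, and let $p,q$ have the same ancestor at time $z$. We claim that their strings of digits between $z$ and $z'$ compare as their ancestors at time $z'$ do. If these ancestors coincide, then all these digits agree by (I). Otherwise, let $z''$ be the first cut after $z$ at which the ancestors differ. By (I), the first unequal digits in the two strings are those ending at $z''$, and they compare as the ancestors at time $z''$. By (M), the ancestors at time $z'$ compare in the same way. This proves the claim.

\emph{The invariant.} We use induction on time. At time $0$, (I) holds because the only digit is the index in $\bp^0$. A correct step preserves (I), because old digits are inherited and the child index orders the children of a common parent.

At the commit of $(k,y)$, only the new digit has to be checked. Let $p,q$ have the same ancestor at time $\hat y$, and let $p',q'$ be their ancestors at time $v_k$. Then $p'$ and $q'$ also have the same ancestor at time $\hat y$, so they submitted their keys to the same box. By the claim, applied at time $v_k$, these keys compare as the ancestors at time $y$. Ranks in a common box compare as their keys do, including equality. Thus the new digits of $p$ and $q$ satisfy (I).

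Finally, the claim with $z=-1$ and $z'=t$ shows that the labels are distinct and ordered as $\bp^t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The numbers $\beta_k$ are nondecreasing in $k$. A digit written by a job of level $k$ is less than $n\min\{(3R_k)^d,N\}$, so it has $O(\beta_k)$ bits. An initial index has $O(\beta_K)$ bits, and a child index has $O(\log b)$ bits.

\emph{Labels.} The first digit has $O(\beta_K)$ bits. We charge every other digit to the cut $z\ge0$ at which it starts.

Suppose that $z$ is not a multiple of $\theta_{k_0}$. Then it is not the left end of a job, so its digit is a child index. The job $(k_0,y)$, where $y$ is the next multiple of $\theta_{k_0}$, removes $z$ before time $z+7\tau_{k_0}$. These cuts contribute $O(\tau_{k_0}\log b)$ bits.

Otherwise, let $k\le K$ be maximal such that $\theta_k$ divides $z$. The job $(k,z+\theta_k)$ has its left end below $z$. It therefore removes $z$ by time $z+7\tau_k$. So there are at most two such cuts for each $k$ at any time. The digit starting at $z$ is a child index or was written by a job of level less than $k$. In both cases, it has $O(\beta_k)$ bits. Summing over the cuts gives $O(\Lambda)$.

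\emph{Ranking keys.} Consider the job $(k,y)$ at time $y+\tau_k$. No job of higher level has yet written a digit between $\hat y$ and $y$. Indeed, its right end would be a multiple of $\theta_{k+1}$ in $(\hat y,y]$, hence equal to $y$, and it would commit later. So every digit of the key has $O(\beta_k)$ bits.

If $y-\theta_k>\max(\hat y,0)$, then the job $(k,y-\theta_k)$ has left end $\hat y$ and committed at time $y-\tau_k$. In every case, there is thus at most one digit between $\hat y$ and $y-\theta_k$. If $k>k_0$, then the job $(k-1,y)$ has committed at time $y+3\tau_{k-1}<y+\tau_k$. It left one digit between $y-\theta_k$ and $y$. If $k=k_0$, this part consists of $\theta_{k_0}$ child indices. The key therefore has $O(\beta_k)$ bits for $k>k_0$, and $O(\beta_{k_0}+\tau_{k_0}\log b)$ bits for $k=k_0$.

\emph{Other data.} For $k_0\le k<K$, a pointer to a multiple of $\theta_{k+1}$ is needed for less than $2\theta_{k+1}$ steps. A particle carries at most two such pointers per level, each of $O(\beta_k)$ bits.

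At most one job per level is active, since jobs of level $k$ start $4\tau_k$ steps apart and last $2\tau_k$ steps. Per particle, the active job uses one spare digit and at most two pointers, which are at most $2\tau_k$ steps old. Per process, it uses $O(n)$ table entries and, by Lemma~\ref{lem:box}, $O(n)$ records. This includes flooding, during which a process holds at most $(4\tau_0+1)^d=O(1)$ tables. Apart from the ranking keys, each of these items has $O(\beta_k)$ bits. A shift multiplies the data on a process by at most $3^d$. Summing over the levels gives $O(n\Lambda)$.
\end{proof}

\end{document}
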